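# Optimal Data-Dependent Hashing in Hyperbolic and Nearly Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locality sensitive hash (LSH) family with exponent $\rho$ answers $(c,r)$-approximate near neighbor queries in time about $n^\rho$. Deng, Gao, Lu, Luo and Xin obtained $\rho\le 1.59/c$ in the hyperbolic space $\mathbb H^d$ and asked whether data-dependent hashing does better. We determine the optimal data-dependent exponent in high dimension, at every scale $r$. If data points and queries may be hashed differently, it is
$$\frac{\cosh r-1}{2\cosh cr-\cosh r-1}\le\frac1{2c^2-1}$$
for every $c>1$. With a single hash function the optimum is different. We find it for every $c\ge2$, where it is at most $0.69/c^2$. Both constructions extend to complete simply connected manifolds with curvature in $[-b^2,-1]$, with exponents continuous in $b$. For this extension data dependence is necessary: for every $b>1$, these manifolds admit no dimension-free oblivious LSH, at any scale or approximation factor.

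## 1 Introduction

Locality sensitive hashing, introduced by Indyk and Motwani [11], reduces approximate near neighbor search to table lookups. Its cost is governed by an exponent $\rho$. In Euclidean space the best exponent at approximation $c$ is $1/c^2$ when the hash function is chosen without seeing the data [1, 19]. It drops to $1/(2c^2-1)$ when the function may adapt to the data [4, 5].

Hyperbolic space is a common target for embeddings of hierarchical data [17]. Deng, Gao, Lu, Luo and Xin [9] began the study of LSH there. They obtained $\rho\le1/c$ in $\mathbb H^2$ and $\rho\le1.59/c$ in $\mathbb H^d$, with a lower bound of $1/c^2$ at small scales. They left data-dependent hashing as an open direction. This paper computes what data dependence achieves, and shows that it becomes indispensable once the curvature is allowed to vary.

### 1.1 LSH Framework

We write $|xq|$ for distance. Given $r>0$ and $c>1$, a pair is *near* if $|xq|\le r$ and *far* if $|xq|\ge cr$.

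**Definition 1 (Data-dependent LSH).** Let $\mu$ be a finitely supported probability measure on a metric space $X$. A random pair $(h,h')$ of functions from $X$ to a countable set is *$(r,cr,p_1,p_2)$-sensitive for $\mu$* if

- $\Pr[h(x)=h'(q)]\ge p_1$ for every near pair $x,q\in X$, and
- $\Pr_{h,h',\,x\sim\mu}[\,|xq|\ge cr\text{ and }h(x)=h'(q)\,]\le p_2$ for every $q\in X$.

An *$(r,cr,p_1,p_2)$-scheme* provides such a pair for every $\mu$. Its *exponent* is $\ln(1/p_1)/\ln(1/p_2)$. It is *symmetric* if always $h=h'$.

The symmetric version is the definition of Jayaram, Waingarten and Zhang [12]. Using two functions follows Shrivastava and Li [21]. We call $(h,h')$ *oblivious* if it is sensitive for all $\mu$ at once, so that each far pair collides with probability at most $p_2$. Classical LSH, as in [9], is oblivious and symmetric.

In the *$(c,r)$-approximate near neighbor search* (ANNS) problem we preprocess a set $P$ of $n$ points. If a query is within distance $r$ of $P$, we must return a point of $P$ within distance $cr$, with probability at least $2/3$.

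### 1.2 Our Results and Techniques

Define
$$\rho_{\rm a}=\frac{\cosh r-1}{2\cosh cr-\cosh r-1},\qquad
\rho_{\rm s}=\frac{\sinh^2r}{\big(\sqrt{\cosh cr-1}+\sqrt{\cosh cr-\cosh^2r}\,\big)^2}.$$
We use $\rho_{\rm s}$ only when $\cosh cr>\cosh^2r$, which holds for all $c\ge2$.

**Theorem 2.** *Let $r>0$, $c>1$ and $\varepsilon>0$.*

1. *Every $\mathbb H^d$ has an $(r,cr,p_1,p_2)$-scheme with exponent at most $\rho_{\rm a}+\varepsilon$.*
2. *If $\cosh cr>\cosh^2r$, every $\mathbb H^d$ has a symmetric scheme with exponent at most $\rho_{\rm s}+\varepsilon$.*

*In both cases $0<p_2<p_1<1$ depend only on $r,c,\varepsilon$.*

Put $C=\sinh(cr/2)/\sinh(r/2)\ge c$. Then $\rho_{\rm a}=1/(2C^2-1)$, which is at most $1/(2c^2-1)$ and decays like $e^{-(c-1)r}$. For $c\ge2$ we have $\sinh^2r\le 2(\cosh cr-1)/c^2$, and hence $\rho_{\rm s}\le0.69/c^2$. At $c=2$ and $r=1$, the bound of [9] is $0.795$, while $\rho_{\rm s}\approx0.172$ and $\rho_{\rm a}\approx0.109$.

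No classical family with dimension-free $p_1,p_2$ reaches $\rho_{\rm a}$. On a horosphere, hyperbolic distance $t$ corresponds to Euclidean distance $2\sinh(t/2)$, so the lower bound of [19] forces exponent at least $1/C^2$.

Our hash functions are efficient on a real RAM with elementary functions and Gaussian sampling.

**Corollary 3.** *For fixed $r,c,\varepsilon$, the $(c,r)$-ANNS problem in $\mathbb H^d$ can be solved with space $O(dn^{1+\rho_{\rm a}+\varepsilon})$ and expected query time $O(dn^{\rho_{\rm a}+\varepsilon})$. Preprocessing takes time $O(dn^{1+\rho_{\rm a}+\varepsilon}(1+\operatorname{diam}P))$.*

Both exponents in Theorem 2 are tight.

**Theorem 4.** *Fix $r>0$, $c>1$ and $0<\varrho<\rho_{\rm a}$. Every $(r,cr,p_1,p_2)$-scheme for $\mathbb H^d$ satisfies*
$$p_1\le(p_2+\zeta)^{\varrho}+\zeta,\qquad\text{where }\zeta=e^{-\Omega(d)}.$$
*If $\sinh^2r\le\frac34(\cosh cr-1)$, and in particular if $c\ge2$, symmetric schemes satisfy the same bound for every fixed $0<\varrho<\rho_{\rm s}$.*

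Thus, in these ranges, the exponents cannot be improved as $d\to\infty$, even if $p_2$ may shrink like $e^{-o(d)}$.

Our construction does not use the symmetries of $\mathbb H^d$. For $b\ge1$, call a Riemannian manifold *$b$-pinched* if it is complete and simply connected and its sectional curvatures lie in $[-b^2,-1]$. The $1$-pinched manifolds are the spaces $\mathbb H^d$. Complex and quaternionic hyperbolic spaces are $2$-pinched. Define a radius $R_b>0$ and two angles by
$$\cosh^2(bR_b)=\cosh(bcr),\qquad \sin\frac{\theta_{\rm a}}2=\frac{\sinh(r/2)}{\sinh R_b},\qquad \sin\theta_{\rm s}=\frac{\sinh r}{\sinh R_b}.$$
We take $\theta_{\rm a}\in(0,\pi/2)$ when $\cosh r<\cosh^2R_b$, and $\theta_{\rm s}\in(0,\pi/2)$ when $r<R_b$.

**Theorem 5.** *Let $b\ge1$, $r>0$, $c>1$ and $\varepsilon>0$. If $\cosh r<\cosh^2R_b$, every $b$-pinched manifold has a scheme with exponent at most $\tan^2(\theta_{\rm a}/2)+\varepsilon$. If $r<R_b$, it has a symmetric scheme with exponent at most $\tan^2(\theta_{\rm s}/2)+\varepsilon$. The probabilities $0<p_2<p_1<1$ depend only on $b,r,c,\varepsilon$.*

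Theorem 2 is the case $b=1$, where $\sinh^2R_1=\cosh cr-1$. So the data-dependent exponents are stable under small changes of curvature. Oblivious hashing has no such stability.

**Theorem 6.** *For all $b>1$, $r>0$, $c>1$ and $\gamma>0$, there is a $b$-pinched manifold on which every oblivious $(r,cr,p_1,p_2)$-sensitive pair has $p_1\le p_2+\gamma$.*

**Techniques.** We represent a point by the direction in which it is seen from a moving viewpoint. Each step multiplies the weights of the points by a small Gaussian factor, and then moves the viewpoint to an approximate median of the reweighted data. Directions average to almost zero there, so any query is, on average, nearly uncorrelated with the data.

A near pair subtends a small angle unless the viewpoint comes close to it. When that happens, we lift the viewpoint into an extra dimension and freeze it. At the right height the near pair still subtends a small angle, while far pairs in two surrounding balls subtend at least a right angle.

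### 1.3 Related Work on ANNS in Hyperbolic Spaces

The data structures of [13, 14, 20] have costs exponential in the dimension or in a local doubling dimension. Wu and Charikar [23] cut $\mathbb H^d$ into shells and call a Euclidean search oracle on each. Combining thin shells with the Euclidean structure of Andoni and Razenshteyn [4] is a natural alternative approach to Corollary 3. It does not produce a single hash function, and it relies on constant curvature.

General frameworks based on nonlinear spectral gaps [3] and average distortion [15] give data-dependent hashing in many metrics, but lose at least constant factors in the approximation.

Several of our tools are borrowed.

- Gaussian threshold filters come from spherical hashing [2, 4, 6].
- The reweighting is a discrete form of Eldan's stochastic localization [10].
- Linearizing at a barycenter is a standard device in nonpositive curvature; see Wang [22].
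- The proof of Theorem 4 follows the method of [5, 16]. Its first half is the usual random instance placed on a hyperbolic sphere. The symmetric half needs two spheres of different radii.

## 2 Angles in Hyperbolic and Pinched Spaces

This section contains the geometry needed for Theorem 5. Let $M$ be $b$-pinched of dimension $d$, with metric $g$. Give $\widetilde M=\mathbb R\times M$ the metric $ds^2+\cosh^2(s)\,g$.

By the warped product formulas [7], $\widetilde M$ is complete, and each of its sectional curvatures is a convex combination of $-1$ and $-1+(K+1)/\cosh^2s$, where $K$ is a sectional curvature of $M$. So $\widetilde M$ is $b$-pinched. We identify $M$ with the slice $s=0$. This preserves distances, because projection to the slice is $1$-Lipschitz. If $M=\mathbb H^d$, then $\widetilde M=\mathbb H^{d+1}$.

We use the Rauch and Toponogov comparison theorems [8] in the following form. If $|ox|=t$, $|oq|=t'$, and $x,q$ subtend the angle $\phi$ at $o$, then
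$$\cosh|xq|\ge\cosh t\cosh t'-\sinh t\sinh t'\cos\phi,\tag{1}$$
$$\cosh(b|xq|)\le\cosh bt\cosh bt'-\sinh bt\sinh bt'\cos\phi.\tag{2}$$

We prove both halves of Theorem 5 together. For a small $\eta>0$, define an angle $\theta$, a set $\mathcal S$ of pairs of nonnegative radii, and a finite subset $\mathcal G\subset\mathcal S$ as follows.

| Case | $\theta$ | $\mathcal S$ | $\mathcal G$ |
|---|---|---|---|
| asymmetric | $\theta_{\rm a}$ | $\{(R,R'):\cosh bR\cosh bR'\le\cosh bcr\}$ | $\mathcal S\cap\eta\mathbb Z^2$ |
| symmetric | $\theta_{\rm s}$ | $[0,R_b]^2$ | $\{(R_b,R_b)\}$ |

The second set $\mathcal S$ is contained in the first. Both lie in $[0,cr]^2$ and are closed under decreasing a coordinate.

Identify all tangent spaces of $\widetilde M$ with $\mathbb R^{d+1}$ by a global orthonormal frame. Put
$$u_o(x)=\frac{\exp_o^{-1}(x)}{\max(\eta,|ox|)}.$$
This vector has norm at most $1$. It is the unit direction from $o$ to $x$ when $|ox|\ge\eta$.

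**Lemma 7.** *If $(R,R')\in\mathcal S$, $|ox|\le R$, $|oq|\le R'$, and $(x,q)$ is far, then $\langle u_o(x),u_o(q)\rangle\le0$.*

*Proof.* Otherwise $x,q\ne o$ and $\cos\phi>0$. Then (2) gives $\cosh(b|xq|)<\cosh bR\cosh bR'\le\cosh bcr$, a contradiction. ∎

Say that a pair $(x,q)$ is

- *captured at $o$* if $(|ox|+\eta,\ |oq|+\eta)\in\mathcal S$;
- *exposed at $o$* if $(|ox|+2\eta,\ |oq|+2\eta)\notin\mathcal S$.

A pair that is not captured is exposed. A pair can also be both.

**Lemma 8.** *Let $0<\alpha<\cos\theta$, and let $\eta$ be small enough in terms of $b,r,c,\alpha$. If a near pair $(x,q)$ is exposed at $o\in\widetilde M$, then $u_o(x)$ and $u_o(q)$ are unit vectors with inner product at least $\alpha$.*

*Proof.* Put $t=|ox|$ and $t'=|oq|$, so that $|t-t'|\le r$. When $t,t'>0$, inequality (1) gives
$$\cos\phi\ge\psi(t,t'):=\frac{\cosh t\cosh t'-\cosh r}{\sinh t\sinh t'}.$$

*Symmetric case.* We may assume $t>R_b-2\eta>r+\eta$. Then $t'\ge\eta$. By Cauchy–Schwarz,
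$$\cosh r+\sinh t'\sqrt{\cosh^2t-\cosh^2r}\le\cosh t\cosh t'.$$
Equivalently,
$$\psi(t,t')\ge\sqrt{1-\sinh^2r/\sinh^2t},\quad\text{with equality if }\cosh t'=\cosh t/\cosh r.\tag{3}$$
The right side increases with $t$ and equals $\cos\theta_{\rm s}$ at $t=R_b$. So it is at least $\alpha$ for small $\eta$.

*Asymmetric case.* Regard $\ln\cosh y$ as a function of $\ln\cosh by$, for $y\ge0$. Its derivative is $\tanh y/(b\tanh by)$. This is positive, and it is nondecreasing because its logarithmic derivative is $2/\sinh2y-2b/\sinh2by\ge0$. So the function is increasing and convex.

Exposure says that $\cosh b(t+2\eta)\cosh b(t'+2\eta)>\cosh^2bR_b$. By Jensen's inequality, $\cosh(t+2\eta)\cosh(t'+2\eta)\ge\cosh^2R_b$. Hence
$$\cosh t\cosh t'\ge Z:=e^{-4\eta}\cosh^2R_b.$$
For small $\eta$ we have $Z>e^{2\eta}\cosh r\ge\cosh\eta\cosh(r+\eta)$, which forces $t,t'\ge\eta$. Since $1\le\cosh(t-t')\le\cosh r<Z$,
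$$1-\psi(t,t')=\frac{\cosh r-\cosh(t-t')}{\cosh t\cosh t'-\cosh(t-t')}\le\frac{\cosh r-1}{Z-1}.$$
The right side tends to $1-\cos\theta_{\rm a}$ as $\eta\to0$. ∎

**Lemma 9.** *Suppose $x,q\in M$ are captured at $m\in M$. Then there are $s\in\eta\mathbb Z\cap[0,cr]$ and $(R,R')\in\mathcal G$ such that the pair is exposed at $o=(s,m)$, with $|ox|\le R$ and $|oq|\le R'$.*

*Proof.* The point $(s,m)$ is at distance at least $s$ from $M$. So there is a largest multiple $s\ge0$ of $\eta$ such that the pair is captured at $o=(s,m)$, and $s\le cr$. If the pair were not exposed at $o$, the triangle inequality would make it captured at $(s+\eta,m)$.

In the asymmetric case, obtain $R,R'$ by rounding $|ox|,|oq|$ up to multiples of $\eta$. In the symmetric case take $R=R'=R_b$. ∎

The last lemma supplies the viewpoints. Its proof is in Appendix A.

**Lemma 10.** *Let $\nu$ be a finitely supported probability measure on $M$ whose support has diameter $\Delta$, and let $\delta>0$. At most $2(b+1/\eta)\Delta/\delta^4$ steps of gradient descent find a point $m\in M$ with $\|\mathbb E_{x\sim\nu}\,u_m(x)\|\le\delta^2$.*

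We call this point the *center* of $\nu$, or of any positive multiple of $\nu$.

## 3 Data-Dependent Hashing for $\mathbb H^d$ and Pinched Spaces

Fix $0<\alpha<\cos\theta$, and take $\eta$ from Lemma 8. Let $0<\delta<1/2$, let $k$ be a large integer, and put
$$T=k\delta^2,\qquad W=\exp(T/2-3\sqrt T).$$
A *plan* is a tuple $(\tau,s,R,R')$ with $\tau\in\{1,\dots,k+1\}$, $s\in\eta\mathbb Z\cap[0,cr]$ and $(R,R')\in\mathcal G$. It says when to freeze the viewpoint, how high to lift it, and which balls to keep. The number of plans is $J=O(k)$, with a constant depending only on $r,c,\eta$.

The hash functions are built from the following random *filter* $(A,B)$.

> **Input:** a finitely supported probability measure $\mu$ on $M$.
>
> 1. Choose a uniformly random plan and independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^{d+1}$. Set $w_0\equiv1$ on $M$.
> 2. For $i=1,\dots,k$, let $m_i$ be the center of the measure $w_{i-1}\mu$. Put $o_i=m_i$ if $i<\tau$, and $o_i=(s,m_\tau)$ otherwise. Define
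> $$w_i(x)=w_{i-1}(x)\exp\big(\delta\langle g_i,u_{o_i}(x)\rangle-\delta^2/2\big).$$
> 3. Output $A=\{x:w_k(x)\ge W,\ |o_\tau x|\le R\}$ and $B=\{q:w_k(q)\ge W,\ |o_\tau q|\le R'\}$. Omit the distance conditions if $\tau=k+1$.

In the symmetric case $A=B$. Given the plan, $o_i$ depends only on $g_1,\dots,g_{i-1}$. Hence $\mathbb E\,w_k(x)\le1$, and Markov's inequality gives
$$\Pr[x\in A]\le1/W,\qquad\Pr[q\in B]\le1/W.\tag{4}$$

The next lemma shows that a query and a far data point pass the filter together about as rarely as independent points would.

**Lemma 11.** *For every $q\in M$,*
$$\Pr_{A,B,\,x\sim\mu}[\,|xq|\ge cr,\ x\in A,\ q\in B\,]\le e^{2\delta^2T}/W^2.$$

*Proof.* Fix the plan. For $i<\tau$ put $I_i(x)=1$. For $i\ge\tau$ let $I_i(x)$ be the indicator that $|xq|\ge cr$, $|o_\tau x|\le R$ and $|o_\tau q|\le R'$. Then $I_i\le I_{i-1}$, and $I_i$ is determined by $g_1,\dots,g_{i-1}$. Define
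$$\Psi_i=\sum_x\mu(x)I_i(x)w_i(x)w_i(q),\qquad\text{so that }\Psi_0=1.$$

Write $u=u_{o_i}(x)$ and $v=u_{o_i}(q)$. Conditioned on the past, step $i$ multiplies $w(x)w(q)$ in expectation by
$$\exp\big(\delta^2\|u+v\|^2/2-\delta^2\big)\le\exp\big(\delta^2\langle u,v\rangle\big).$$

If $i\ge\tau$ and $I_i(x)=1$, this factor is at most $1$ by Lemma 7. If $i<\tau$, it is at most $1+\delta^2\langle u,v\rangle+\delta^4$. Averaging over $x$ with weights $\mu(x)w_{i-1}(x)$ then gives at most $1+2\delta^4$, because $o_i$ is the center of those weights.

Therefore $\mathbb E\Psi_k\le(1+2\delta^4)^k\le e^{2\delta^2T}$. On the event in the statement, $I_k(x)w_k(x)w_k(q)\ge W^2$. Markov's inequality finishes the proof. ∎

**Lemma 12.** *For every near pair $x,q\in M$,*
$$\Pr[x\in A,\ q\in B]\ge\Gamma:=\frac1{2J}\exp\Big(-\frac T{1+\alpha}-3\sqrt T\Big).$$

*Proof.* For a sequence $g=(g_1,\dots,g_k)$, consider a *guided run* of the procedure. It uses $o_i=m_i$ until the first index $\tau$ at which $(x,q)$ is captured at $m_\tau$. It then continues with the values $s,R,R'$ from Lemma 9. If there is no such index, set $\tau=k+1$ and fix the other entries arbitrarily.

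This defines a plan $\pi(g)$, and running the procedure on $g$ with plan $\pi(g)$ reproduces the guided run. In that run, $x$ and $q$ satisfy the distance conditions of step 3. Let $\mathcal E$ be the event that it ends with $w_k(x),w_k(q)\ge W$. The actual plan is uniform and independent of $g$, so
$$\Pr[x\in A,\ q\in B]\ge\Pr[\mathcal E]/J.$$

In the guided run the pair is exposed at every $o_i$. By Lemma 8, $u_i=u_{o_i}(x)$ and $v_i=u_{o_i}(q)$ are unit vectors with $\alpha_i=\langle u_i,v_i\rangle\ge\alpha$. They depend only on $g_1,\dots,g_{i-1}$. Put $a_i=\delta(u_i+v_i)/(1+\alpha_i)$. Then
$$\langle a_i,u_i\rangle=\langle a_i,v_i\rangle=\delta,\qquad\|a_i\|^2\le2\delta^2/(1+\alpha).$$

Let $\mathbb Q$ be the law of $g$ under which the vectors $z_i=g_i-a_i$ are independent standard Gaussians. We have
$$\ln w_k(x)=\frac T2+\delta\sum_i\langle z_i,u_i\rangle,\qquad\ln w_k(q)=\frac T2+\delta\sum_i\langle z_i,v_i\rangle,$$
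$$\ln\frac{d\mathbb Q}{d\Pr}=\sum_i\frac{\|a_i\|^2}2+\sum_i\langle z_i,a_i\rangle\le\frac T{1+\alpha}+\sum_i\langle z_i,a_i\rangle.$$

Under $\mathbb Q$, the three terms involving the $z_i$ are martingale sums with variances at most $T$, $T$ and $2T$. By Chebyshev's inequality, all three have absolute value at most $3\sqrt T$ with $\mathbb Q$-probability at least $5/9$. On that event $\mathcal E$ holds and $d\Pr/d\mathbb Q\ge\exp(-T/(1+\alpha)-3\sqrt T)$. The lemma follows. ∎

*Proof of Theorems 5 and 2.* Draw $F=\lfloor W/4\rfloor$ independent filters $(A_j,B_j)$. Let $h(x)$ be the least $j$ with $x\in A_j$, and let $h'(q)$ be the least $j$ with $q\in B_j$. A point with no such index is labeled by its cell in a fixed countable partition of $M$ into sets of diameter at most $r$. These extra labels cause no far collisions. In the symmetric case $h=h'$.

A near pair collides at index $j$ if it passes filter $j$ and neither point passes an earlier one. By (4) and Lemma 12, it collides at some index with probability at least
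$$\sum_{j=1}^F(1-2/W)^{j-1}\Gamma\ge F\Gamma/2=:p_1.$$
By Lemma 11 and a union bound, we may take $p_2=e^{2\delta^2T}/W$. As $k\to\infty$ with $\alpha,\eta,\delta$ fixed,
$$\ln\frac1{p_1}=\frac T2\cdot\frac{1-\alpha}{1+\alpha}+o(T),\qquad\ln\frac1{p_2}=\frac T2(1-4\delta^2)-o(T).$$
Finally, $(1-\cos\theta)/(1+\cos\theta)=\tan^2(\theta/2)$. Choose $\alpha$ close to $\cos\theta$, then $\delta$ small, then $k$ large. None of these choices depends on $M$ or $\mu$. ∎

Corollary 3 follows by recursive hashing; see Appendix B.

## 4 Lower Bound

A pair $y,y'\in\{\pm1\}^d$ is *$\alpha$-correlated* if $y$ is uniform and, independently for each $i$, $y'_i=y_i$ with probability $(1+\alpha)/2$. Write $\mathrm T_\alpha f(y)=\mathbb E[f(y')\mid y]$. For $0<\alpha<1$, hypercontractivity [18, Chapters 9–10] states that
$$\mathbb E[f(y)f'(y')]\le\|f\|_{1+\alpha}\|f'\|_{1+\alpha},\qquad\|\mathrm T_\alpha f\|_{1+\alpha^{-2}}\le\|f\|_2.\tag{5}$$

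*Proof of Theorem 4.* Take $b=1$, and let $\theta$ be $\theta_{\rm a}$ or $\theta_{\rm s}$ according to the case. Put $\alpha=(1-\varrho)/(1+\varrho)$, so that $\alpha>\cos\theta$. In the symmetric case the hypothesis says $\cos\theta_{\rm s}\ge1/2$, so $\alpha>1/2$.

For $R>R_1$, put $R'=R$ in the asymmetric case and $\cosh R'=\cosh R/\cosh r$ in the symmetric case. As $R\downarrow R_1$ we have $\psi(R,R')\to\cos\theta$, by direct substitution in the first case and by (3) in the second. Fix $R>R_1$ with $\psi(R,R')<\alpha$.

Fix $o\in\mathbb H^d$, and put $e_t(y)=\exp_o(ty/\sqrt d)$ for $y\in\{\pm1\}^d$. In $\mathbb H^d$, (1) is an equality. By Hoeffding's inequality, each of the following fails with probability at most $\zeta=e^{-\Omega(d)}$.

- For $\alpha$-correlated $y,y'$, the pair $e_R(y),e_{R'}(y')$ is near.
- For independent uniform $y,y'$, the pair $e_R(y),e_R(y')$ is far. Here we use $\cosh^2R>\cosh cr$.

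Apply the scheme to the law $\mu$ of $e_R(y)$. For each label $j$, put
$$a_j=\Pr_y[h(e_R(y))=j],\qquad a'_j=\Pr_y[h'(e_{R'}(y))=j].$$
The first property and (5) give
$$p_1-\zeta\le\mathbb E\sum_j(a_ja'_j)^{1/(1+\alpha)}.\tag{6}$$

The second property gives $\mathbb E\sum_ja_ja'_j\le p_2+\zeta$ in the asymmetric case. In the symmetric case it gives $\mathbb E\sum_ja_j^2\le p_2+\zeta$, because $h=h'$. Accordingly, write the summand in (6) as
$$(a_ja'_j)^{\varrho}\,a_j^{\frac\alpha{1+\alpha}}\,(a'_j)^{\frac\alpha{1+\alpha}}\qquad\text{or}\qquad(a_j^2)^{\varrho}\,a_j^{\frac{2\alpha-1}{1+\alpha}}\,(a'_j)^{\frac1{1+\alpha}}.$$
In each product the three exponents are nonnegative and sum to $1$. Since $\sum_ja_j=\sum_ja'_j=1$, the inequalities of Hölder and Jensen bound the right side of (6) by $(p_2+\zeta)^\varrho$. ∎

## 5 Lower Bound for Oblivious Hashing in Pinched Spaces

We now prove Theorem 6. The manifold has many coordinates whose scales vary slowly over a hyperbolic base. Informally, an oblivious hash has to read each coordinate at its local scale. Its buckets are too spread out in the base for one choice of scales to serve a whole bucket.

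The following lemma, proved in Appendix C, controls the curvature however many coordinates are added.

**Lemma 13.** *Let $z$ be the height in the half-space model of $\mathbb H^{m+1}$. Let $(\varphi_j)_{j\in\mathcal J}$ be finitely many smooth functions on $\mathbb H^{m+1}$ whose gradients and Hessians have operator norm at most $\epsilon\le1$. Put $f_j=e^{\varphi_j}/z$. Then the metric $g_{\mathbb H}+\sum_jf_j^2\,dv_j^2$ on $\mathbb H^{m+1}\times\mathbb R^{\mathcal J}$ is complete, and its sectional curvatures lie in $[-1-4\epsilon,-1+4\epsilon]$.*

*Proof of Theorem 6.* It suffices to prove $p_1\le p_2+5\gamma$ for $\gamma<1$. Choose $0<\epsilon\le1/8$ with $(1+4\epsilon)/(1-4\epsilon)\le b^2$. Multiplying the metric tensor of Lemma 13 by $1-4\epsilon$ makes it $b$-pinched, and multiplies distances by a factor in $[1/2,1]$. So we may work with the unscaled metric, provided we use far pairs at distance at least $D=2cr$.

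*Parameters.* Make the following choices in order.

1. Take integers $H\ge1/\gamma$ and $Q\ge9ce^{2D}/\gamma$.
2. Fix a smooth function $\omega$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$. Take $L$ so large that, for any point $o$, the function $p\mapsto H\ln Q\cdot\omega(|op|/L)$ has gradient and Hessian of norm at most $\epsilon$. The Hessian of distance has norm $\coth|op|$, so $L$ does not depend on the dimension.
3. Take $\alpha\in(0,1)$ with $1+(1-\alpha)\cosh L<\cosh(r/2)$. Define $\kappa>2$ by $1/\kappa=1/2-1/(1+\alpha^{-2})$.
4. Take an integer $N$ with $N^{-1/(2\kappa)}\le\gamma$.
5. Place $y\in Y=\{\pm1\}^m$ at the point $\bar y=(1,\,y\sqrt{\cosh(L)/m})$ of $\mathbb H^{m+1}$, which has height $1$. Then
$$\cosh|\bar y\bar y'|=1+(1-\langle y,y'\rangle/m)\cosh L.$$
Take $m$ so large that each of the following fails with probability at most $\gamma/2$: $N$ independent uniform points are pairwise at least $L$ apart; an $\alpha$-correlated pair is within distance $r/2$.

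*The manifold.* Let $\mathcal J=(Y\times\{0,\dots,H-1\})^N$. For $j=((y_1,t_1),\dots,(y_N,t_N))$, put
$$\varphi_j(p)=-\ln Q\sum_{i=1}^Nt_i\,\omega(|\bar y_ip|/L)$$
if the $\bar y_i$ are pairwise at least $L$ apart, and $\varphi_j=0$ otherwise. In the first case the summands have disjoint supports, and $f_j(\bar y_i)=Q^{-t_i}$. Let $M$ be the manifold of Lemma 13. For $x\in\Omega=\{0,\dots,Q^H-1\}^{\mathcal J}$, write $[y,x]$ for the point $(\bar y,rx/2)\in M$.

*Near and far pairs.* Choose $j\in\mathcal J$, $i\in\{1,\dots,N\}$ and $x\in\Omega$ uniformly and independently. Put $(y,t)=(y_i,t_i)$, and draw $y'$ $\alpha$-correlated with $y$. Let $x^{(t)}$ be $x$ with the last $t$ base-$Q$ digits of $x_j$ resampled uniformly.

With probability at least $1-\gamma$, we have $f_j(\bar y)=Q^{-t}$ and $|\bar y\bar y'|\le r/2$. On that event, $[y,x]$ and $[y',x^{(t)}]$ are within distance $r$: move first in coordinate $j$, then in the base.

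On the same event, $f_j\ge e^{-2D}Q^{-t}$ along every path of length less than $D$ from $[y,x]$, since $\ln f_j$ is $2$-Lipschitz. Such a path can reach $[y',x^{(t+1)}]$ only if $|x_j-x_j^{(t+1)}|\le4ce^{2D}Q^t$. This inequality has probability at most $9ce^{2D}/Q\le\gamma$. Therefore an oblivious sensitive pair satisfies
$$\Pr\big[h[y,x]=h'[y',x^{(t)}]\big]-\Pr\big[h[y,x]=h'[y',x^{(t+1)}]\big]\ge p_1-p_2-3\gamma.\tag{7}$$

*Comparing the two probabilities.* We claim that all real functions $G,G'$ on $Y\times\Omega$ satisfy
$$\mathbb E\,G(y,x)\big(G'(y',x^{(t)})-G'(y',x^{(t+1)})\big)\le2\gamma\|G\|_2\|G'\|_2.\tag{8}$$
Apply (8) to the indicators of each label under $h$ and $h'$, and sum using Cauchy–Schwarz. This bounds the left side of (7) by $2\gamma$, which proves the theorem.

It remains to prove (8). Let $E_{j,t}$ be the operator on $L^2(\Omega)$ that averages over the last $t$ digits of $x_j$. These are commuting orthogonal projections, decreasing in $t$. Take a common orthonormal eigenbasis $\{\xi\}$.

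For each $\xi$ and $j$, the projection $E_{j,t}-E_{j,t+1}$ fixes $\xi$ for at most one $t\in\{0,\dots,H-1\}$ and annihilates it for all others. Call this value $t_\xi(j)$, setting $t_\xi(j)=0$ if there is none. Define
$$\chi_\xi(y)=\Pr_{j,i}[\,t_i=t_\xi(j)\mid y_i=y\,].$$
Expand $G=\sum_\xi G_\xi(y)\xi(x)$, and likewise $G'$. By Hölder's inequality and (5), the left side of (8) is at most
$$\sum_\xi\mathbb E_y\big[\chi_\xi\,|G_\xi|\,|\mathrm T_\alpha G'_\xi|\big]\le\sum_\xi\|\chi_\xi\|_\kappa\|G_\xi\|_2\|G'_\xi\|_2.\tag{9}$$

Fix $\xi$, and let $\sigma(y)$ be the sign of $\chi_\xi(y)-1/H$. For $0\le t<H$ put
$$S_t(j)=\frac1N\sum_{i=1}^N\sigma(y_i)\big(\mathbf 1[t_i=t]-1/H\big).$$
The summands are independent, with mean zero and variance at most $1/H$. Hence
$$\mathbb E_y|\chi_\xi-1/H|=\mathbb E_j\,S_{t_\xi(j)}(j)\le\Big(\sum_t\mathbb E_j\,S_t^2\Big)^{1/2}\le N^{-1/2}.$$
Since $|\chi_\xi-1/H|\le1$, it follows that $\|\chi_\xi\|_\kappa\le1/H+N^{-1/(2\kappa)}\le2\gamma$. Substituting into (9) and applying Cauchy–Schwarz proves (8). ∎

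## 6 Conclusion

The optimal data-dependent hashing exponent of high-dimensional hyperbolic space is $\rho_{\rm a}$ for all $r$ and $c$. For a single hash function it is $\rho_{\rm s}$ whenever $\sinh^2r\le\frac34(\cosh cr-1)$. We have not determined the symmetric optimum in the remaining range, which lies inside $c<2$. We also do not know whether Theorem 5 is tight for $b>1$. Our lower bounds concern hashing, and do not rule out faster data structures of other kinds.

## A Proof of the Centering Lemma

*Proof of Lemma 10.* Let $\ell(t)=t^2/(2\eta)$ for $t\le\eta$, and $\ell(t)=t-\eta/2$ otherwise. The function $\Phi(o)=\mathbb E_{x\sim\nu}\,\ell(|ox|)$ on $M$ is nonnegative and $C^1$, with gradient $-\mathbb E_{x\sim\nu}\,u_o(x)$.

By Hessian comparison, the Hessian of the distance from $x$, at distance $t$, vanishes in the radial direction and has its other eigenvalues in $[0,b\coth bt]$. Note that $b\coth bt\le b+1/t$. Put $\Lambda=b+1/\eta$. Since $\ell''\le1/\eta$ and $\ell'(t)(b+1/t)\le\Lambda$, the derivative of $\Phi$ along unit-speed geodesics is $\Lambda$-Lipschitz.

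The step $o\mapsto\exp_o(-\nabla\Phi/\Lambda)$ therefore lowers $\Phi$ by at least $\|\nabla\Phi\|^2/(2\Lambda)$. Start at a fixed point of the support, where $\Phi\le\Delta$. Then $\|\nabla\Phi\|\le\delta^2$ is reached within $2\Lambda\Delta/\delta^4$ steps. ∎

## B Proof of the ANNS Bound

*Proof of Corollary 3.* We use recursive hashing, as in [12]. Take the scheme of Theorem 2 with exponent $\rho\le\rho_{\rm a}+\varepsilon/2$.

A filter is specified by its plan and the pairs $(o_i,g_i)$. In the hyperboloid model, distances, exponential maps, their inverses and Gaussian tangent vectors each cost $O(d)$ operations. So $(h,h')$ takes $O(d)$ words and is evaluated in time $O(d)$. By Lemma 10, it is sampled for the uniform measure on $S\subseteq P$ in time $O(d|S|(1+\operatorname{diam}P))$. We drop points that pass no filter, since our bound $p_1$ did not count their collisions.

Build a tree of depth $K=\lceil\ln n/\ln(1/p_2)\rceil$ whose root holds $P$. An internal node holding $S$ stores a uniformly random point of $S$ and an independent pair $(h,h')$ for the uniform measure on $S$. Its children hold the nonempty buckets of $h$.

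At an internal node, a query $q$ returns the stored point if that point is within distance $cr$. Otherwise it moves to the child $h'(q)$, if there is one. At a leaf it scans until it finds a point within distance $cr$.

Let $N_i$ be the number of points far from $q$ in the node reached at depth $i$, with $N_i=0$ if the walk has stopped. At a node holding $S$, the walk continues with probability at most $N_i/|S|$. Independently, the next bucket has at most $p_2|S|$ far points in expectation. Thus $\mathbb EN_{i+1}\le p_2\,\mathbb EN_i$, and $\mathbb EN_K\le1$. One tree therefore costs $O(d\log n)$ expected query time and $O(dn\log n)$ space.

A fixed near neighbor shares the query's bucket at all levels with probability at least $p_1^K\ge p_1n^{-\rho}$, and in that case the query succeeds. Taking $O(n^\rho)$ independent trees proves the corollary. ∎

## C Proof of the Curvature Bound

*Proof of Lemma 13.* A path of finite length projects into a compact subset of the base, on which every $f_j$ is bounded below. So the path stays in a compact set, and the metric is complete.

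Fix a point. Let $V$ be the tangent space of the base there, and put $e_j=f_j^{-1}\partial/\partial v_j$. Reflecting any one coordinate $v_j$ about its value at this point is an isometry. The curvature operator commutes with these reflections, so it preserves each summand of
$$\Lambda^2V\ \oplus\ \bigoplus_j(V\wedge e_j)\ \oplus\ \bigoplus_{i<j}\mathbb R\,(e_i\wedge e_j).$$
We compute it on each summand.

- On $\Lambda^2V$ it is $-\mathrm{Id}$, because the base is totally geodesic.
- On $V\wedge e_j$ it is $-\operatorname{Hess}f_j/f_j$. This is the warped product formula [7] for the totally geodesic submanifold on which the other coordinates $v_i$ are constant.
- On $e_i\wedge e_j$ it is $-\langle\nabla\ln f_i,\nabla\ln f_j\rangle$, by the Gauss equation for the flat fiber $\mathbb R^{\mathcal J}$.

The function $\beta=-\ln z$ satisfies $\|\nabla\beta\|=1$ and $\operatorname{Hess}\beta=g_{\mathbb H}-d\beta\otimes d\beta$. Since $\ln f_j=\beta+\varphi_j$,
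$$\frac{\operatorname{Hess}f_j}{f_j}=g_{\mathbb H}+\operatorname{Hess}\varphi_j+d\beta\otimes d\varphi_j+d\varphi_j\otimes d\beta+d\varphi_j\otimes d\varphi_j.$$
This is within $4\epsilon$ of $g_{\mathbb H}$ in operator norm. Likewise $\langle\nabla\ln f_i,\nabla\ln f_j\rangle$ is within $3\epsilon$ of $1$. So the curvature operator is within $4\epsilon$ of $-\mathrm{Id}$, and every sectional curvature is within $4\epsilon$ of $-1$. ∎
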